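\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Communication-efficient private aggregation with two servers requires cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the communication needed to privately average $n$ vectors in $\{\pm1\}^d$ using two non-colluding servers. Suppose that each user reports $k$ randomly allocated coordinates and hides the allocation from both servers. Then privacy amplification gives essentially the accuracy of the Gaussian mechanism already for $k\approx n\eps^2$, however large $d$ is. Existing protocols hide the allocation by cryptographic means.

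We prove that cryptography is necessary. Consider any protocol with $b$ bits of communication per user that is information-theoretically differentially private against one server and half of the users. Its mean squared error is
$\Omega\big(\min\{d^2/(n^2\eps^2b),\ \sqrt d/(n\eps),\ 1\}\big)-1/n$,
regardless of the number of rounds and of the communication between the servers. Hence the accuracy of the Gaussian mechanism requires $\tilde\Omega(d)$ bits in the high-dimensional regime. Over a wide range of $b$, it is optimal to publish the allocation and forgo amplification. We further show that any efficient, computationally private protocol that beats this bound yields a one-way function. One-way functions also suffice to beat it.
\end{abstract}

\section{Introduction}

Privacy amplification by sampling relies on the adversary not knowing what was sampled. A trusted curator can simply keep its coins to itself. In a distributed system the machines that add up the data are among the potential adversaries, so the sample must be hidden from them too.

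This issue is central to one of the two applications that motivated the analysis of $k$-out-of-$t$ \emph{random allocation} by Feldman and Shenfeld \cite{FS25}. Each of $n$ users holds a vector in $\{\pm1\}^d$, and two servers want to publish the average. In Prio \cite{CB17} users secret-share their vectors between the servers. If each server adds noise to its sum, the mean squared error per coordinate is of order $d/(n^2\eps^2)$, as with a trusted curator. (We ignore logarithmic factors in this discussion.) But every user must send at least $d$ bits.

To save communication, a user can report only $k$ random coordinates. The resulting error depends on who knows the allocation:
\begin{equation}\label{eq:two}
\underbrace{\frac{d}{nk}+\frac dk\cdot\frac{d}{n^2\eps^2}}_{\text{public allocation}}
\qquad\text{versus}\qquad
\underbrace{\frac{d}{nk}+\frac{d}{n^2\eps^2}}_{\text{secret allocation}} .
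\end{equation}
With a public allocation, the compression factor $d/k$ multiplies the error due to privacy. With a secret one, amplification cancels this factor \cite{CSOK23,FS25}. So when $d\ge n\eps^2$, compressing to $k\approx n\eps^2$ coordinates costs almost nothing.

PREAMBLE \cite{AFKRT25} achieves this saving with two servers by encoding the reports with distributed point functions. Its privacy therefore holds only against computationally bounded servers, whereas additive secret sharing needs no such restriction. It is not clear that the restriction is inherent. Distributed point functions hide their input completely and reconstruct it exactly, and a private protocol needs neither property. It may leak a little to each server, use many adaptive rounds, and decode in an arbitrary way. We ask whether some use of this freedom achieves the second rate in \eqref{eq:two} without cryptography.

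\subsection{Our contribution}

We show that the answer is no. Our main result (Theorem~\ref{thm:main}) is that every information-theoretically private protocol with $b$ bits of communication per user has error
\begin{equation}\label{eq:main}
\Omega\left(\min\left\{\frac db\cdot\frac{d}{n^2\eps^2},\ \frac{\sqrt d}{n\eps},\ 1\right\}\right)-\frac1n .
\end{equation}
The protocol may be fully interactive. Public randomness, broadcasts and messages between the servers are all free. We assume no linearity, unbiasedness or symmetry. Privacy is needed only against honest-but-curious coalitions of one server and at most half of the users.

It follows that the accuracy of the Gaussian mechanism requires $\tilde\Omega(d)$ bits whenever $n\eps^2\le d\ll n^2\eps^2$ (Corollary~\ref{cor:linear}). This is the whole range in which secret allocation saves communication and the Gaussian mechanism has nontrivial accuracy. For $b\ge d^{3/2}/(n\eps)$ the bound \eqref{eq:main} matches public allocation up to logarithmic factors. For non-interactive secret-sharing protocols we remove the middle term, so the match holds for smaller $b$ as well (Theorem~\ref{thm:nonint}). For interactive protocols with $b<d^{3/2}/(n\eps)$, a gap remains.

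We then identify the assumption needed to do better. An efficient, computationally private protocol that violates \eqref{eq:main} implies one-way functions (Theorem~\ref{thm:owf}). These suffice for distributed point functions, so they are the minimal assumption for the savings of \cite{AFKRT25}.

Our proof is a tracing attack. As in fingerprinting arguments, the error of an accurate estimate must correlate with the inputs. Privacy bounds each correlation by $\eps$ times the norm of the error, and this norm is of order $\sqrt d$ times the error in one coordinate. We replace $\sqrt d$ by $\sqrt b$.

To do so, we compare two observers who see one of the two private conversations of every user. They differ only in which conversation of the target user they see. The first observer is the same for all targets, so the fingerprinting argument applies to its estimate. For the second, the likelihood splits into a factor for the target and a factor for the other users, as it would in a local protocol. This keeps its error nearly uncorrelated with the target's input. Most of the correlation must therefore come from the \emph{difference} between the two estimates.

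The two views differ by only $b$ bits each. This alone is not enough, since a single bit can move a posterior mean very far. We therefore also give both observers a noisy copy of the unknown mean, with a random noise level. The identity relating mutual information to estimation error then shows that $b$ bits move the posterior mean by only $O(\sqrt b)$ units on average.

\subsection{Related work}

Chen, Song, \"Ozg\"ur and Kairouz \cite{CSOK23} showed that random sparsification amplifies privacy in the central and shuffle models. The two-server construction is from \cite{AFKRT25}. Its accounting was developed in \cite{FS25} and sharpened in \cite{FS26}. The non-private communication lower bound of order $d/(nb)$ \cite{ZDJW13,BGMNW16} holds even for a trusted curator, so it cannot separate the two rates in \eqref{eq:two}.

The closest lower bounds that we know concern particular primitives. Gilboa and Ishai \cite{GI14} proved that short distributed point functions imply one-way functions, using exact additive reconstruction. Chen, Choquette-Choo, Kairouz and Suresh \cite{CCKS22} determined the communication needed when all users take part in one secure sum. There the decoder receives only as many bits as a single user sends, a bottleneck that general two-server protocols do not have.

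The multi-server model is studied in \cite{Ste20,CY23}. Cheu and Yan \cite{CY23} separate non-interactive protocols from the central model for tasks such as parity learning. Computational privacy \cite{MPRV09} is known to be more powerful than information-theoretic privacy for two-party inner products \cite{MMPRTV10}, and for sums computed with few messages \cite{BNO08}. Our separation concerns the number of bits as a function of the dimension.

We use several known techniques. Splitting all parties into two coalitions goes back to \cite{CK91}. The tracing step follows \cite{BUV14,DSSUV15,CWZ21}, in the form of the identity behind the van Trees inequality \cite{GL95}. Regularizing a posterior with a Gaussian observation of random strength comes from stochastic localization \cite{Eld20,EM22}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[z]_+=\max\{z,0\}$. Entropy and mutual information are in nats. For simplicity, $n$ is even.

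\subsection{Two-server protocols}

User $j\in[n]$ holds $s_j\in\{\pm1\}^d\cup\{\bot\}$, where the null element $\bot$ counts as the zero vector. The two servers are Alice and Bob. All parties have independent private coins and interact for finitely many rounds.

Each user has a private channel to each server. We denote the entire conversation of user $j$ with Alice by $A_j$, and with Bob by $B_j$. We denote by $\tau$ the public coins, the messages between the servers, and everything that the servers broadcast. The output $\hat s$ is a function of $\tau$.

For $b\ge1$, we call this a \emph{$b$-bit protocol} if, for each value of $\tau$, every $A_j$ and every $B_j$ has at most $2^b$ possible values. Its error is
\[
\err\coloneqq\max_{s}\ \frac1d\,\E\Big\|\hat s-\frac1n\sum_{j}s_j\Big\|^2 .
\]
After scaling by $1/\sqrt d$ this is the squared error for averaging unit vectors, so our lower bounds apply to that problem too.

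We use the standard rectangle property. There are nonnegative functions $\alpha,\beta,\gamma_1,\dots,\gamma_n$ such that
\begin{equation}\label{eq:rect}
\Prob(\tau,A,B\mid s)=\alpha(\tau,A)\,\beta(\tau,B)\prod_{j\in[n]}\gamma_j(\tau,A_j,B_j,s_j).
\end{equation}
Indeed, a transcript occurs exactly when each party's coins are consistent with the part of it that the party sees.

\subsection{Privacy notions}

\begin{definition}[Private protocol]\label{def:dp}
A \emph{coalition} consists of one server and at most $n/2$ users. Its \emph{view} consists of $\tau$ and all conversations in which a member takes part. A protocol is \emph{$(\eps,\delta)$-private} if, for every coalition, every user $j$ outside it, and all inputs $s,s'$ that differ only in that one of them has $\bot$ in position $j$,
\[
\Prob(\text{view}\in E\mid s)\le e^{\eps}\,\Prob(\text{view}\in E\mid s')+\delta
\qquad\text{for all events }E .
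\]
A family of protocols indexed by $n$ is \emph{computationally $(\eps,\delta)$-private} \cite{MPRV09} if, for every polynomial $p$ and all large enough $n$, this holds for all events decided by circuits of size $p(n)$.
\end{definition}

A system with more servers, any half of which (rounded up) may collude, reduces to this model by merging the servers into two groups. Privacy enters our proofs only through the next standard lemma.

\begin{lemma}[Privacy bounds expectations]\label{lem:dp}
Let $\eps\le1$, and let $f$ be an integrable random variable under two laws $\Prob^0$ and $\Prob^1$. Suppose that for all $z\ge0$ the events $\{f>z\}$ and $\{f<-z\}$ satisfy the $(\eps,\delta)$ inequality in both directions. Then for every $M>0$,
\[
\E^1f-\E^0f\le2\eps\,\E^0|f|+2\delta M+\E^0[|f|-M]_++\E^1[|f|-M]_+ .
\]
\end{lemma}
\begin{proof}
Let $f_\pm=\min\{[\pm f]_+,M\}$. Integrating over $z\in[0,M]$ gives $\E^1f_+\le e^\eps\E^0f_++\delta M$ and $\E^1f_-\ge e^{-\eps}\E^0f_--\delta M$. Subtract, and use $1-e^{-\eps}\le e^\eps-1\le2\eps$ and $|f-(f_+-f_-)|=[|f|-M]_+$.
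\end{proof}

\subsection{Estimation in Gaussian noise}

Let $\mu$ be a bounded random vector in $\mathbb R^d$ and let $U$ be any random variable. For $r>0$, let $Y_r=r\mu+\sqrt r\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $(\mu,U)$. Define
\[
e_U(r)\coloneqq\E\big\|\mu-\E[\mu\mid U,Y_r]\big\|^2 .
\]
The estimator $Y_r/r$ shows that $e_U(r)\le d/r$.

\begin{lemma}[\cite{GSV05,PP09}]\label{lem:immse}
We have $I(\mu;Y_r\mid U)=\frac12\int_0^re_U(u)\,du$ and $e_U'(r)=-\E\|\Cov(\mu\mid U,Y_r)\|_F^2$.
\end{lemma}
These identities are usually stated without $U$. The form above follows by applying them to each conditional law of $\mu$.

\section{General reduction}\label{sec:red}

We turn any accurate $b$-bit protocol into a tracing attack. Nothing in this section assumes privacy. The four lemmas are proved in Appendix~\ref{apd:red}.

Fix a $b$-bit protocol and a number $a$ with
\begin{equation}\label{eq:a}
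140\,(\err+1/n)\le a\le1/160 .
\end{equation}
Let $h=n/2$ and $R=1/(8a)$. Consider the following experiment, in which all draws are independent.
\begin{enumerate}
\item Draw $\mu\in[-1,1]^d$ with independent coordinates of density $\cos^2(\pi u/2)$.
\item For $j\le h$, draw $\xi_j\sim\mathcal N(0,I_d)$ and a fair bit $c_j$, and set $x_j=\mu+\xi_j$. Let $s_j=\mathrm{sign}(x_j)$ if $c_j=1$, and $s_j=\bot$ otherwise. For $j>h$, let $s_j=\bot$.
\item Run the protocol on $s$.
\item Draw $r$ uniformly from $[R,2R]$ and $Z\sim\mathcal N(0,I_d)$. The \emph{hint} is $Y=(r,Y_r)$, where $Y_r=r\mu+\sqrt rZ$.
\end{enumerate}
We write $\E_j^0$ and $\E_j^1$ for expectations conditioned on $c_j=0$ and on $c_j=1$. Given $c_j=0$, the vector $\xi_j$ is independent of $\mu$, $Y$ and the transcript. So for any function $v$ of these three,
\begin{equation}\label{eq:ghost}
\E_j^0\ip{\xi_j}{v}=0
\qquad\text{and}\qquad
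\E_j^0|\ip{\xi_j}{v}|\le\big(\E_j^0\|v\|^2\big)^{1/2}\le\big(2\,\E\|v\|^2\big)^{1/2}.
\end{equation}

For $j\le h$, define
\[
V_j=\big(\tau,\ (A_i)_{i\le h,\,i\ne j},\ (B_i)_{i>h}\big),
\qquad W=(V_j,A_j),
\qquad W_j'=(V_j,B_j).
\]
Note that $W$ does not depend on $j$. It is part of the view of Alice and the users $i>h$. The variable $W_j'$ is part of the view of Bob and the users in $[h]\setminus\{j\}$. Neither coalition contains $j$.

Write $m(U)=\E[\mu\mid U,Y]$. The attack uses three statistics for each user:
\begin{align*}
f_{j,1}&=\ip{\xi_j}{m(W)-m(V_j)},\\
f_{j,2}&=\ip{\xi_j}{m(V_j)-m(W_j')},\\
f_{j,3}&=\E\big[\ip{\xi_j}{m(W_j')-\mu}\ \big|\ W_j',x_j,Y\big].
\end{align*}
Each is a function of $(\mu,x_j,Y)$ and the view of a single coalition. The next theorem says that they respond strongly to the presence of user $j$, yet are small in its absence.

\begin{theorem}[Reduction to tracing]\label{thm:attack}
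Under \eqref{eq:a} the following hold.
\begin{enumerate}
\item[(i)] $\sum_{j\le h}\sum_{l=1}^3\big(\E_j^1f_{j,l}-\E_j^0f_{j,l}\big)\ge d$.
\item[(ii)] $\sum_{l=1}^3\E_j^0|f_{j,l}|\le15\sqrt{ab}+12\,a\sqrt d$ for every $j\le h$.
\item[(iii)] $\E\big[|f_{j,l}|-4d\sqrt{\ln n}\big]_+\le2d/n^2$ for every $j\le h$ and every $l$.
\end{enumerate}
\end{theorem}

The first ingredient is the fingerprinting bound, which survives the addition of the hint.

\begin{lemma}[Accuracy forces correlation]\label{lem:fp}
$\sum_{j\le h}\E\ip{\xi_j}{m(W)-\mu}\ge d/2$.
\end{lemma}

The second is the only place where we use the fact that the servers are separate parties.

\begin{lemma}[Isolation]\label{lem:iso}
The variables $\mu$ and $c_j$ are independent given $(W_j',x_j,Y)$.
\end{lemma}

The last two hold for any joint law in which $\mu$ is bounded and $(r,Z)$ is independent of the other variables. They are the reason that the hint has a random strength.

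\begin{lemma}[Short messages]\label{lem:short}
For any $U$ and any discrete $S$, we have $\E\|m(U,S)-m(U)\|^2\le2H(S\mid U)/R$.
\end{lemma}

\begin{lemma}[Fresh samples]\label{lem:fresh}
Let $\xi\sim\mathcal N(0,I_d)$ be independent of $(\mu,U,Y)$, and let $x=\mu+\xi$. Then $\Psi=\E[\ip{\xi}{m(U)-\mu}\mid U,x,Y]$ satisfies $\E\Psi^2\le2d/R^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
(i) Since $\xi_j=x_j-\mu$, Lemma~\ref{lem:iso} shows that adding $c_j$ to the conditioning does not change $f_{j,3}$. Hence $\E_j^cf_{j,3}=\E_j^c\ip{\xi_j}{m(W_j')-\mu}$ for $c\in\{0,1\}$. The three statistics then telescope:
\[
\sum_l\big(\E_j^1f_{j,l}-\E_j^0f_{j,l}\big)
=\big(\E_j^1-\E_j^0\big)\ip{\xi_j}{m(W)-\mu}
=2\,\E\ip{\xi_j}{m(W)-\mu},
\]
where the last step uses \eqref{eq:ghost}. Sum over $j$ and apply Lemma~\ref{lem:fp}.

(ii) Both $H(A_j\mid V_j)$ and $H(B_j\mid V_j)$ are at most $b\ln2$. By \eqref{eq:ghost} and Lemma~\ref{lem:short},
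\[
\E_j^0|f_{j,l}|\le\sqrt{4b\ln2/R}\le\sqrt{3b/R}\qquad\text{for }l=1,2 .
\]
For the third statistic, let $m^0=\E_j^0[\mu\mid W_j',Y]$. On the event $c_j=0$, Lemma~\ref{lem:iso} gives
\[
f_{j,3}=\E_j^0\big[\ip{\xi_j}{m(W_j')-m^0}\mid W_j',x_j,Y\big]
+\E_j^0\big[\ip{\xi_j}{m^0-\mu}\mid W_j',x_j,Y\big].
\]
On this event $m^0=m(W_j',c_j)$. So \eqref{eq:ghost} and Lemma~\ref{lem:short} with $S=c_j$ give
\begin{equation}\label{eq:bit}
\E_j^0\big|\ip{\xi_j}{m(W_j')-m^0}\big|\le\sqrt{3/R},
\end{equation}
which bounds the first term. For the second, apply Lemma~\ref{lem:fresh} with $U=W_j'$ under the law conditioned on $c_j=0$. Its mean absolute value is at most $\sqrt{2d}/R$. The total is at most $3\sqrt{3b/R}+\sqrt{2d}/R\le15\sqrt{ab}+12a\sqrt d$.

(iii) The vector $\mu$ and all its posterior means lie in $[-1,1]^d$. So $|f_{j,l}|$ is at most $2\|\xi_j\|_1$ or a conditional expectation of it. Let $z=2\sqrt{\ln n}$ and $g\sim\mathcal N(0,1)$. By convexity,
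\[
\E[|f_{j,l}|-2dz]_+\le2d\,\E[|g|-z]_+\le2d\,e^{-z^2/2}=2d/n^2 .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Throughout this section, $0<\eps\le1$ and $\delta\le1/(100\,n\sqrt{\ln n})$. We have not optimized the constants.

\subsection{Information-theoretic privacy}

\begin{theorem}[Main bound]\label{thm:main}
Every $(\eps,\delta)$-private $b$-bit protocol satisfies
\[
\err+\frac1n\ \ge\ 10^{-6}\,\Gamma,
\qquad\text{where}\quad
\Gamma\coloneqq\min\left\{\frac{d^2}{n^2\eps^2b},\ \frac{\sqrt d}{n\eps},\ 1\right\}.
\]
\end{theorem}

\begin{proof}
Suppose not. Then $n>10^6$, and \eqref{eq:a} holds with $a=1.4\cdot10^{-4}\,\Gamma$.

Fix $j\le h$. The variables $\mu$, $Y$, $(x_i)_{i\le h}$ and $(c_i)_{i\ne j}$ are jointly independent of $c_j$. Once they are fixed, the two values of $c_j$ give inputs that differ only in whether $s_j=\bot$. Each $f_{j,l}$ is then a function of the view of a coalition that excludes $j$. Applying Definition~\ref{def:dp} and averaging over the fixed variables, we see that $f_{j,l}$ satisfies the hypothesis of Lemma~\ref{lem:dp}.

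Apply that lemma with $M=4d\sqrt{\ln n}$ to all $3n/2$ statistics:
\begin{align}
d&\overset{(1)}{\le}\sum_{j,l}\big(\E_j^1f_{j,l}-\E_j^0f_{j,l}\big)\notag\\
&\overset{(2)}{\le}n\eps\big(15\sqrt{ab}+12a\sqrt d\big)+\frac{3n}{2}\Big(8\delta d\sqrt{\ln n}+\frac{4d}{n^2}\Big)
\overset{(3)}{\le}0.18\,d+0.13\,d<\frac d2 .\label{eq:chain}
\end{align}
Here (1) is part (i) of Theorem~\ref{thm:attack}. Step (2) uses parts (ii) and (iii) and the identity $\E_j^0+\E_j^1=2\E$. Step (3) uses the choice of $a$ and the bounds on $\delta$ and $n$. This is a contradiction.
\end{proof}

\begin{corollary}[Central accuracy needs linear communication]\label{cor:linear}
There is an absolute constant $C$ such that the following holds. Let $L\ge1$ and $n\eps^2\le d<n^2\eps^2/(CL)^2$. Then every $(\eps,\delta)$-private $b$-bit protocol with $\err\le Ld/(n^2\eps^2)$ has $b\ge d/(CL)$.
\end{corollary}
\begin{proof}
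Let $C=2\cdot10^6$ and $\theta=d/(n^2\eps^2)$, so that $1/n\le\theta<1$. Theorem~\ref{thm:main} gives $CL\theta\ge\min\{\theta d/b,\sqrt\theta\}$. By assumption $CL\theta<\sqrt\theta$, so $CL\ge d/b$.
\end{proof}

The Gaussian mechanism corresponds to $L=O(\ln(1/\delta))$.

\subsection{Non-interactive protocols}

We call a protocol a \emph{non-interactive secret-sharing protocol} if it has the following form. After the public coins are drawn, each user sends one message to each server. Given the public coins, the law of each message on its own does not depend on the input. Each server then posts a single message without seeing the other's, and the output is a function of these two messages and the public coins. The encodings, the servers' messages and the decoder are otherwise arbitrary.

\begin{theorem}[Non-interactive bound]\label{thm:nonint}
Every $(\eps,\delta)$-private $b$-bit non-interactive secret-sharing protocol satisfies
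\[
\err+\frac1n\ge10^{-6}\min\left\{\frac{d^2}{n^2\eps^2b},\ 1\right\}.
\]
\end{theorem}

\begin{proof}
Let $U_j$ be $W_j'$ with Alice's message removed from $\tau$. Of user $j$'s messages, only $B_j$ affects $U_j$. So $(\mu,Y,U_j)$ is independent of $(\xi_j,c_j)$. In particular, $\ip{\xi_j}{m(U_j)-\mu}$ has mean zero under both $\E_j^0$ and $\E_j^1$. Parts (i) and (iii) of Theorem~\ref{thm:attack} therefore remain true if we redefine
\[
f_{j,3}=\ip{\xi_j}{m(W_j')-m(U_j)} .
\]

Now condition on $c_j=0$. Alice's message is determined by $U_j$, her coins, and the messages $A_i$ for $i=j$ and $i>h$. These users hold $\bot$, and their messages $B_i$ are part of $U_j$. So her message is independent of $(\mu,Y)$ given $U_j$. Hence $m^0=m(U_j)$, and \eqref{eq:bit} bounds $\E_j^0|f_{j,3}|$.

Thus part (ii) holds without the term $12a\sqrt d$. The proof of Theorem~\ref{thm:main} now applies with the middle term of $\Gamma$ removed.
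\end{proof}

\subsection{Computational privacy}

Consider a family of protocols indexed by $n$ in which all parties run in time polynomial in $n$. We assume that $d$, $b$ and $1/\eps$ are polynomially bounded and computable in polynomial time. One-way functions are taken to be secure against polynomial-size circuits.

\begin{theorem}[One-way functions are necessary]\label{thm:owf}
Suppose that such a family of $b$-bit protocols is computationally $(\eps,\delta)$-private and satisfies $\err+1/n<10^{-6}\,\Gamma$ for all large enough $n$. Then one-way functions exist.
\end{theorem}

The statistics $f_{j,l}$ are built from posterior moments in an experiment that can be sampled efficiently. Without one-way functions, the posteriors can be sampled efficiently too, and so the attack can be carried out. The proof is in Appendix~\ref{apd:lower}.

\section{Matching protocols}\label{sec:upper}

For completeness we state the two rates of \eqref{eq:two} in our model. The second follows the construction of \cite{CSOK23,AFKRT25}, and we claim no novelty for either. Appendix~\ref{apd:upper} gives a short proof.

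\begin{proposition}\label{prop:upper}
Let $k$ divide $d$, let $\eps\le1$ and $0<\delta\le1/2$, and put $L=\ln^2(2d/\delta)$.
\begin{enumerate}
\item[(i)] There is an $(\eps,\delta)$-private non-interactive secret-sharing protocol with
\[
b=O(k\log n)\qquad\text{and}\qquad\err=O\Big(\frac d{nk}+\frac{d^2L}{n^2\eps^2k}\Big).
\]
\item[(ii)] Suppose that one-way functions exist and that $d$, $1/\eps$ and $1/\delta$ are polynomial in $n$. For every constant $\eta>0$ there is an efficient, computationally $(\eps,\delta)$-private protocol with
\[
b=O(kn^{\eta})\qquad\text{and}\qquad\err=O\Big(\frac d{nk}+\frac{dL}{n^2\eps^2}\Big).
\]
\end{enumerate}
\end{proposition}

Let $\delta=n^{-2}$, let $d$ be at least a large constant times $n\eps^2$, and let $b\le d$. Part (i) and Theorem~\ref{thm:nonint} show that the optimal error of non-interactive secret-sharing protocols is
\[
\tilde\Theta\left(\min\left\{\frac{d^2}{n^2\eps^2b},\ 1\right\}\right).
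\]
By Theorem~\ref{thm:main}, this is also the optimal error over all protocols when $b\ge d^{3/2}/(n\eps)$.

Two examples show the size of the separation at the accuracy of the Gaussian mechanism, up to logarithmic factors. For $\eps=1$ and $d=n^{3/2}$, computational privacy needs $O(n^{1+\eta})$ bits per user, while information-theoretic privacy needs $\tilde\Omega(n^{3/2})$. For $\eps=n^{-1/2}$ and $d=\sqrt n$, the first needs a single distributed point function key per server, while the second needs $\tilde\Omega(d)$ bits. In both examples, such a computationally private protocol exists for small $\eta$ if and only if one-way functions exist.

\section{Discussion}

With two servers, the communication saved by a secret allocation cannot be obtained by any information-theoretically private protocol. Neither interaction nor a limited leakage to each server avoids this, and one-way functions are exactly the assumption needed.

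We leave two questions about the bound open. The first is whether the term $\sqrt d/(n\eps)$ can be removed from Theorem~\ref{thm:main}, as it can for non-interactive protocols. It enters only through Lemma~\ref{lem:fresh}. The second is the exact dependence on the logarithmic factors.

Our argument needs two coalitions that together contain every party except the target. It says nothing about systems with an honest majority of servers, or systems that may assume an honest majority of users.

\appendix

\section{Missing proofs from Section~\ref{sec:red}}\label{apd:red}

Let $\rho$ denote the density of $\mu$ in the experiment. It vanishes on the boundary of the cube, and a direct calculation gives $\E\|\nabla\ln\rho(\mu)\|^2=\pi^2d$.

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Write $m=m(W)$. We first bound its error. Let $\psi(u)=2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function. Given $\mu$, coordinate $i$ of $\frac1n\sum_js_j$ has mean $\psi(\mu_i)/4$ and variance at most $1/(4n)$. Therefore
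\[
\E\|\hat s-\psi(\mu)/4\|^2\le2d\,\big(\err+1/(4n)\big).
\]
On $[-1,1]$ we have $\psi'\ge0.48$. Clip each coordinate of $4\hat s$ to $\psi([-1,1])$ and apply $\psi^{-1}$. This estimates $\mu$ from $\tau$ with mean squared error at most $2(4/0.48)^2d(\err+1/n)\le ad$. The posterior mean is at least as accurate, so $\E\|m-\mu\|^2\le ad$ for each value of $r$.

Now fix $r$. Given $x=(x_1,\dots,x_h)$, the view $W$ is independent of $(\mu,Y_r)$. So the joint density $p$ of $(\mu,Y_r,x,W)$ satisfies
\[
\nabla_\mu\ln p=\nabla\ln\rho(\mu)+(Y_r-r\mu)+\sum_{j\le h}\xi_j .
\]
The vector $m$ is a function of $(W,Y_r)$. Integrating by parts in $\mu$ gives $\E\ip{m-\mu}{\nabla_\mu\ln p}=d$.

By Cauchy--Schwarz, the first term of the gradient contributes at most $\pi\sqrt a\,d\le d/4$. For the second, write $Y_r-r\mu=(Y_r-rm)+r(m-\mu)$. Since $m-\mu$ is orthogonal to all functions of $(W,Y_r)$, this term contributes $r\,\E\|m-\mu\|^2\le2Rad=d/4$. Hence the third term contributes at least $d/2$. Averaging over $r$ finishes the proof.
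\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $J=\{j\}\cup\{i:i>h\}$ and $K=[h]\setminus\{j\}$, so that $W_j'=(\tau,A_K,B_J)$. Fix a value $w$ of $W_j'$ and sum \eqref{eq:rect} over $A_J$ and $B_K$:
\[
\Prob(W_j'=w\mid s)
=\Big(\sum_{A_J}\alpha(\tau,A)\prod_{i\in J}\gamma_i(\tau,A_i,B_i,s_i)\Big)
\Big(\sum_{B_K}\beta(\tau,B)\prod_{i\in K}\gamma_i(\tau,A_i,B_i,s_i)\Big).
\]
Since $s_i=\bot$ for $i>h$, this has the form $F_w(s_j)\,G_w(s_K)$. Given $\mu$, the inputs $s_K$ are independent of $(x_j,c_j,Y)$. Also, $s_j$ is a function of $(x_j,c_j)$, so $F_w$ cancels in Bayes' rule. The density of $\mu$ given $(W_j'=w,x_j,c_j,Y)$ is therefore proportional to
\begin{equation}\label{eq:post}
\rho(\mu)\cdot\E[G_w(s_K)\mid\mu]\cdot\exp\Big(\ip{Y_r+x_j}{\mu}-\frac{r+1}{2}\|\mu\|^2\Big).
\end{equation}
This does not depend on $c_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
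For fixed $r$, orthogonality gives $\E\|m(U,S)-m(U)\|^2=e_U(r)-e_{U,S}(r)$, which is nonnegative. Averaging over $r$,
\begin{align*}
\E\|m(U,S)-m(U)\|^2
&\le\frac1R\int_0^{2R}\big(e_U(r)-e_{U,S}(r)\big)\,dr\\
&\overset{(1)}{=}\frac2R\Big(I(\mu;Y_{2R}\mid U)-I(\mu;Y_{2R}\mid U,S)\Big)
\overset{(2)}{=}\frac2R\,I(S;Y_{2R}\mid U)\le\frac{2H(S\mid U)}R .
\end{align*}
Step (1) is Lemma~\ref{lem:immse}. Step (2) is the chain rule together with $I(S;Y_{2R}\mid U,\mu)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Condition on $(U,Y)$ and write $m=m(U)$. Under this conditioning, let $p$ be the density of $x$, and define
\[
m^+(x)=\E[\mu\mid x],\qquad\Sigma(x)=\Cov(\mu\mid x),\qquad v(x)=m^+(x)-m .
\]
Differentiating the Gaussian convolution gives
\[
\nabla\ln p=m^+-x,\qquad\nabla v=\Sigma,\qquad\nabla^2\ln p=\Sigma-I .
\]
Consequently,
\[
\Psi=\E\big[\ip{x-\mu}{m-\mu}\mid x\big]
=\ip{x-m^+}{m-m^+}+\operatorname{tr}\Sigma
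=\ip{\nabla\ln p}{v}+\operatorname{div}v
=\frac{\operatorname{div}(pv)}p .
\]

Since $\mu$ is bounded, $v$ and its derivatives are bounded and $p$ has Gaussian tails. We may therefore integrate by parts twice:
\begin{align*}
\E\Psi^2=-\E\ip{v}{\nabla\Psi}
&=\E\big[v^\top(I-\Sigma)v\big]-\sum_{i,l}\E\big[v_i\,(\partial_l\partial_iv_l+\partial_iv_l\,\partial_l\ln p)\big]\\
&=\E\big[v^\top(I-\Sigma)v\big]+\sum_{i,l}\E\big[\partial_lv_i\,\partial_iv_l\big]
\ \le\ \E\|v\|^2+\E\|\Sigma\|_F^2 .
\end{align*}

Now keep $r$ fixed and average over $(U,Y_r)$. The posterior of $\mu$ depends on $(Y_r,x)$ only through $Y_r+x$. Jointly with $(\mu,U)$, this sum has the same law as $Y_{r+1}$. Hence $\E\|v\|^2=e_U(r)-e_U(r+1)$, and by Lemma~\ref{lem:immse}, $\E\|\Sigma\|_F^2=-e_U'(r+1)$. The function $e_U$ is nonnegative and nonincreasing, so averaging over $r$ gives
\[
\E\Psi^2\le\frac1R\int_R^{2R}\big(e_U(r)-e_U(r+1)-e_U'(r+1)\big)\,dr
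\le\frac{2e_U(R)}R\le\frac{2d}{R^2}.\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}\label{apd:lower}

We use the following result on sampling preimages.

\begin{lemma}[\cite{IL89}]\label{lem:il}
Suppose that one-way functions do not exist. Let $g_n$ be computable in time polynomial in $n$, let $\omega$ be a uniformly random input to it, and let $p$ be a polynomial. Then there are polynomial-size randomized circuits $\mathrm{Inv}_n$ such that, for infinitely many $n$, the pairs $(\omega,g_n(\omega))$ and $(\mathrm{Inv}_n(g_n(\omega)),g_n(\omega))$ are within total variation distance $1/p(n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:owf}]
Assume that one-way functions do not exist. Run the experiment of Section~\ref{sec:red} with $a=1.4\cdot10^{-4}\,\Gamma$. Theorem~\ref{thm:attack} applies, since it does not use privacy. Note that $R\le n$.

\emph{Approximating the statistics.} With $m^+=\E[\mu\mid W_j',x_j,Y]$, we have
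\[
f_{j,3}=\ip{x_j}{m(W_j')}-\ip{x_j+m(W_j')}{m^+}+\E\big[\|\mu\|^2\mid W_j',x_j,Y\big].
\]
So it suffices to approximate the conditional means of $\mu$ and $\|\mu\|^2$ given each of the $3h+1$ tuples
\[
(W,Y),\qquad(V_j,Y),\qquad(W_j',Y),\qquad(W_j',x_j,Y).
\]

Round all real numbers in these tuples to $n$ bits after the binary point. For the first three kinds of tuple, the posterior depends on the real numbers only through the factor $\exp(\ip{Y_r}{\mu}-r\|\mu\|^2/2)$. For the last kind, it depends on them only through the exponential factor in \eqref{eq:post}. Since $\mu$ is bounded, rounding changes each posterior by a negligible amount in total variation. The rounded tuples, together with a rounded $\mu$, can be sampled in polynomial time up to negligible total variation.

Let $g_n$ use its input as coins to run this sampler and to choose one of the $3h+1$ tuples at random. It outputs the index and the value of that tuple. Given a tuple, run the circuit of Lemma~\ref{lem:il} independently $p(n)$ times. Compute $\mu$ from each result, and average the values of $\mu$ and of $\|\mu\|^2$. Conditioning on the index increases the total variation distance by a factor $O(n)$, and the averaged quantities have norm at most $d$. So each estimate has mean squared error $O(nd^2/p(n))$.

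Take $p$ large enough and substitute these estimates into the formulas for the statistics. By Cauchy--Schwarz, for infinitely many $n$ we obtain statistics $\tilde f_{j,l}$ with
\[
\E|\tilde f_{j,l}-f_{j,l}|\le\zeta\coloneqq\frac d{50n}\qquad\text{for all }j,l .
\]

\emph{Applying privacy.} Fix $\mu$, $Y$, $(x_i)_{i\le h}$, $(c_i)_{i\ne j}$ and the coins of the inverter. The events $\{\tilde f_{j,l}>z\}$ and $\{\tilde f_{j,l}<-z\}$ are then decided from one coalition's view by circuits of a fixed polynomial size. By computational privacy and averaging, Lemma~\ref{lem:dp} applies to $\tilde f_{j,l}$ for all large enough $n$.

Replacing $\tilde f_{j,l}$ by $f_{j,l}$ changes the left side of that lemma by at most $2\zeta$, and the right side by at most $6\zeta$. Summing over the $3n/2$ statistics as in \eqref{eq:chain} gives $d<d/2+12n\zeta<d$, a contradiction.
\end{proof}

\section{Missing proofs from Section~\ref{sec:upper}}\label{apd:upper}

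\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $t=d/k$. As in the reduction to a single allocation in \cite{FS25}, split the coordinates into $k$ groups of size $t$, and allocate each user to one uniformly random coordinate in each group.

There is a counter for each pair in $[d]\times\{\pm1\}$. Let $v_j$ be the indicator vector of the $k$ pairs $(i,s_j(i))$ with $i$ allocated to user $j$, and let $v_j=0$ if $s_j=\bot$. The servers receive additive shares of $v_j$ modulo $q=6n$. Each server sums its shares, adds independent $\Poi(\Lambda)$ noise to every counter, and posts the result.

For coordinate $i$, add the two posted vectors and take the difference of counters $(i,+1)$ and $(i,-1)$ as an integer in $(-q/2,q/2]$. Multiply it by $t/n$ and clip it to $[-1,1]$. Without the modular reduction and the clipping, this estimate is unbiased and has variance at most $t/n+4t^2\Lambda/n^2$. By Chebyshev's inequality the reduction has an effect with probability at most $\Lambda/n^2$, and the squared error is then at most $4$. Hence
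\begin{equation}\label{eq:err}
\err\le t/n+8t^2\Lambda/n^2 .
\end{equation}

We use the privacy of Poisson noise \cite{GKMP20}. The likelihood ratio of $1+\Poi(\Lambda_0)$ to $\Poi(\Lambda_0)$ at $N$ is $N/\Lambda_0$. By Poisson tail bounds, this pair is $(\eps_0,\delta_0)$-indistinguishable for $\eps_0\le1$ and $\delta_0\le1/2$, once $\Lambda_0$ is a large constant times $\ln(1/\delta_0)/\eps_0^2$. By advanced composition \cite{DRV10}, $k$ independent copies are $(\eps,\delta/2)$-indistinguishable for some $\Lambda_0=O(kL/\eps^2)$.

(i) Draw the allocation with public coins and take $\Lambda=\Lambda_0$. Each user sends uniformly random shares of only the $2k$ counters of its coordinates. When the other inputs are fixed, a coalition's view can be simulated from the allocation and from $v_j$ plus the honest server's noise. This vector is shifted by one in $k$ counters, so the protocol is private. The error bound follows from \eqref{eq:err}.

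(ii) Let each user draw its own allocation, and take $\Lambda=\Lambda_0/t$. One-way functions give distributed point functions \cite{GI14,BGI16}. With security parameter $\lambda$, these encode a vector in $\mathbb Z_q^{2t}$ with at most one nonzero entry as two keys of $O(\lambda\log(2t)+\log q)$ bits. The keys expand to additive shares of the vector, and each key alone is computationally indistinguishable from a key for the zero vector. Each user sends one such pair of keys per group, with $\lambda=n^{\eta/2}$.

The honest server's message equals the noisy sum of all the $v_i$, minus the other server's expanded shares. So up to computational indistinguishability, a coalition's view can be simulated from $v_j$ plus the honest server's noise.

Within one group, the likelihood ratio of this noisy vector under $s_j$ and under $\bot$ is
\[
\frac1t\sum_i\frac{N_{i,s_j(i)}}{\Lambda}=\frac N{\Lambda_0},
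\]
where $N_{i,\pm1}$ are the noisy counters and $N=\sum_iN_{i,s_j(i)}$. Thus $N$ is a sufficient statistic, and its two laws are $1+\Poi(\Lambda_0)$ and $\Poi(\Lambda_0)$. The groups are independent, so the privacy guarantee is the same as in (i), with $t$ times less noise. The remaining $\delta/2$ absorbs the negligible errors of the simulation and of sampling the noise. The error bound again follows from \eqref{eq:err}.
\end{proof}

\end{document}
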